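# Continuity and Flatness of Cluster Methods for Euclidean Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous, monotone equivariant cluster method that accepts every dissimilarity coefficient is known to be flat. We show that this fails for Euclidean data in any fixed dimension $m\ge2$, provided there are sufficiently many objects. Continuity and monotone equivariance in dimension $2m$ do force flatness on $m$-dimensional data, and the factor 2 is asymptotically optimal.

# 1 Introduction

A cluster method is *monotone equivariant* if it commutes with order automorphisms of the scale of dissimilarities. It is *flat* if its output at each level is a fixed order preserving function of the threshold graph of the input at that level. Janowitz proved that a continuous, monotone equivariant method is flat ([8]; see [9], Remark 4.4). In [9] he also asked when a method is weakly order similar to a flat method, that is, when it gives the same classifications at possibly different heights.

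Jardine and Sibson [10] allowed a cluster method to have a restricted domain, whereas in [9] every dissimilarity coefficient is an admissible input. We ask how much the flatness theorem depends on this choice. Suppose the data are distances between points of $\mathbb R^m$. Let $\kappa(m)$ be the least $k\ge m$ such that, for any number of objects, every continuous, monotone equivariant method defined on $k$-dimensional data is flat on $m$-dimensional data. We prove that for an absolute constant $C$ and all $m\ge2$,

$$\max\{m+1,\ 2m-Cm^{2/3}(\log m)^{1/3}\}\ \le\ \kappa(m)\ \le\ 2m. \tag{1.1}$$

The lower bound is the main result. The methods that establish it need a very large number of objects. They are label free, produce ultrametrics, and fix every ultrametric in their domain. Even on $m$-dimensional data, they are not weakly order similar to any flat method.

The upper bound uses an interpolation due to Alexander [1], familiar from the work of Bezdek and Connelly [6]: any expansion of a configuration in $\mathbb R^m$ can be performed continuously in $\mathbb R^{2m}$. Belk and Connelly [4], and independently Cheng, Tan and Zheng [7], showed that $2m$ dimensions can be necessary for that purpose. Theirs is the closest lower bound we know, but it does not apply here. During a continuous expansion, a pair with equal initial and final distances acts as a rigid bar. In our problem a distance is only required to stay on one side of a single threshold. Moreover, monotone equivariance links configurations whose distances are ordered alike, whether or not any motion joins them.

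Motions that preserve a threshold graph were studied by Belotti, Lerario and Newman [5]. They showed that isomorphism of graphs is the only obstruction when the dimension exceeds the number of points. Our construction also shows that $(2-o(1))m$ dimensions can be needed to join two realizations in $\mathbb R^m$ of the same graph.

Section 2 fixes the terminology, and Section 3 proves the upper bound. Section 4 reduces the lower bound to a geometric problem and solves that problem for $k=m$. The main construction is in Section 5.

# 2 Background Material

We mostly follow the notation of [9]. Let $P$ be a set of $p$ objects. A *dissimilarity coefficient* (DC) is a symmetric map $d:P\times P\to[0,\infty)$ that vanishes on the diagonal. It is an *ultrametric* if $d(a,b)\le\max\{d(a,c),d(c,b)\}$ for all $a,b,c$. The DCs form the space $C(P)$, with the maximum metric $\Delta_0$, and the ultrametrics form $U(P)$. Let $A_k(P)$ be the set of DCs of the form $d(a,b)=|f(a)-f(b)|$, where $f:P\to\mathbb R^k$ need not be one-one.

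The reflexive symmetric relations on $P$ form $\Sigma(P)$, with least member $R_\emptyset$. The *splitting relations* of $d$ are the relations
$$Td(h)=\{(a,b):d(a,b)\le h\},\qquad h\ge0.$$
Two DCs are *weakly order equivalent*, written $d\sim_w d'$, if they induce the same weak order on the two element subsets of $P$. They then have the same splitting relations, except possibly for $R_\emptyset$.

**Definition 2.1** A *cluster method on* $A\subseteq C(P)$ is a map $F:A\to C(P)$. It is *monotone equivariant* if $F(\theta d)=\theta F(d)$ whenever $\theta$ is an order automorphism of $[0,\infty)$ and both $d$ and $\theta d$ lie in $A$. It is *label free* if it commutes with the relabellings $d\mapsto d\circ(\rho\times\rho)$, where $\rho$ is a permutation of $P$.

**Definition 2.2** An order preserving map $\gamma$ on $\Sigma(P)$ that fixes $P\times P$ defines the *flat* method $F_\gamma$ by
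$$[TF_\gamma(d)](h)=\gamma(Td(h)).$$
A method $F$ is *flat on* a set $B$ if it agrees on $B$ with some $F_\gamma$. It is *weakly order similar to $F_\gamma$ on* $B$ if $F(d)\sim_wF_\gamma(d)$ for all $d\in B$.

Taking $\gamma$ to be transitive closure gives single-linkage clustering, denoted $SL$. It is continuous, monotone equivariant and label free, and it fixes all ultrametrics.

We use two geometric facts. By a theorem of Lemin [11], a subset of $\mathbb R^k$ on which distance is an ultrametric has at most $k+1$ points. In particular this holds for equilateral sets. The second fact is standard. The *direction space* of a set of points is the span of their differences.

**Lemma 2.3** *If $|x-y|=1$ for all $x\in X$ and $y\in Y$, then $X$ and $Y$ have orthogonal direction spaces.*

**Proof:** We have $2\langle x-x',y-y'\rangle=|x-y'|^2+|x'-y|^2-|x-y|^2-|x'-y'|^2=0$. ∎

# 3 Doubling the Dimension

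A small example shows why the domain matters.

**Example 3.1** Let $P=\{a,b,c\}$ and $d\in A_1(P)$. Give $F(d)$ a single value on all pairs of distinct objects. This value is the least of the three distances if $d(a,c)$ is a largest one, and is 0 otherwise. The method is monotone equivariant. It is continuous, since on a line the two cases meet only where two points coincide. It is not flat: when $Td(0)=R_\emptyset$, the relation $[TF(d)](0)$ depends on which point is in the middle.

**Lemma 3.2** *If $F$ is monotone equivariant, then every value of $F(d)$ is a value of $d$.*

**Proof:** If $h$ is not a value of $d$, choose $\theta$ fixing all values of $d$ and moving $h$. Then $F(d)=\theta F(d)$, so $h$ is not a value of $F(d)$. ∎

**Theorem 3.3** *Every continuous, monotone equivariant cluster method on $A_{2m}(P)$ is flat on $A_m(P)$.*

**Proof:** We claim that for $d,d'\in A_m(P)$,
$$Td(h)\subseteq Td'(h')\ \Longrightarrow\ [TF(d)](h)\subseteq[TF(d')](h').\tag{3.1}$$
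After increasing $h$ and $h'$ slightly and rescaling $d$ and $d'$, we may assume that $h=h'=1$ and that neither DC takes the value 1. Put
$$d_t=\sqrt{(1-t)d^2+t\,d'^2},\qquad 0\le t\le1.$$
If $f,f'$ realize $d,d'$, then $(\sqrt{1-t}\,f,\sqrt t\,f')$ realizes $d_t$, so $d_t\in A_{2m}(P)$. Suppose that $d_t(e)=1$ for some pair $e$ and some $t$. The hypothesis of (3.1) then forces $d(e)>1>d'(e)$, so $d_t(e)$ is strictly decreasing in $t$.

Let $\varphi(t)=F(d_t)(a,b)$. By Lemma 3.2, neither $\varphi(0)$ nor $\varphi(1)$ equals 1. Suppose that $\varphi(0)<1<\varphi(1)$, and let $t_0$ be the last time at which $\varphi=1$. For $t$ slightly above $t_0$, continuity and Lemma 3.2 give $\varphi(t)=d_t(e)$ for some $e$ with $d_{t_0}(e)=1$. Hence $\varphi(t)<1$, contrary to the choice of $t_0$. This proves (3.1).

Let $\gamma(R)$ be the union of all relations $[TF(d)](h)$ with $d\in A_m(P)$ and $Td(h)\subseteq R$. There is always such a relation, since $R_\emptyset$ is a splitting relation of any configuration of distinct points. The map $\gamma$ preserves order and fixes $P\times P$. By (3.1), $F=F_\gamma$ on $A_m(P)$. ∎

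# 4 Ambiguous Relations

From now on $2\le m\le k$.

**Definition 4.1** A method $F:A_k(P)\to U(P)$ is *$m$-exceptional* if

1. it is continuous, monotone equivariant and label free;
2. it fixes every ultrametric in $A_k(P)$;
3. it is not weakly order similar on $A_m(P)$ to any flat method.

We obtain such methods from graphs that have two kinds of realization. For a finite set $V$ and $G\in\Sigma(V)$, put
$$\mathcal R_k(G)=\{d\in A_k(V):Td(1)=G\}.$$
Two elements are *twins* if they are related to exactly the same elements. Each element is its own twin.

**Definition 4.2** The relation $G$ is *$(m,k)$-ambiguous* if $\mathcal R_k(G)$ is the disjoint union of relatively open sets $\mathcal A$ and $\mathcal B$ such that:

**(A1)** No member of $\mathcal A$ is weakly order equivalent to a member of $\mathcal B$.

**(A2)** There are $x,y\in\mathcal R_m(G)$ such that $x\in\mathcal A$, and $y\circ(\sigma\times\sigma)\in\mathcal B$ for every map $\sigma:V\to V$ that sends each element to a twin.

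**Theorem 4.3** *If an $(m,k)$-ambiguous relation exists, then for all sufficiently large $p$ there is an $m$-exceptional method on $A_k(P)$.*

**Proof:** Number the elements of $V$ as $1,2,\dots,|V|$. Let $P$ consist of disjoint sets $V_\nu$ of size $2^\nu$, for $\nu\in V$, and at least $k+2$ further objects. Define $R\in\Sigma(P)$ by relating the members of $V_\nu$ to those of $V_\mu$ exactly when $\nu G\mu$, and leaving the further objects isolated. The twin classes of $R$ with more than one member have distinct sizes. Hence an automorphism of $R$ can send an object of $V_\nu$ only into a set $V_\mu$ with $\mu$ a twin of $\nu$.

Choose a representative $a_\nu\in V_\nu$ for each $\nu$. If $R$ is a splitting relation of $d\in A_k(P)$, take $h>0$ with $Td(h)=R$. The DC $(\nu,\mu)\mapsto d(a_\nu,a_\mu)/h$ then lies in $\mathcal A$ or in $\mathcal B$, and we call this set the *type* of $d$. By (A1), the type does not depend on $h$.

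*The method.* Call a level $h\ge0$ *low* for $d$ if some relabelling $d'$ of $d$ satisfies either

- $Td'(h)\subsetneq R$, or
- $Td'(h)=R$ and $d'$ has type $\mathcal A$.

Levels below a low level are low, and large levels are not low. For fixed $d$, the property depends only on $Td(h)$. The low levels therefore form an interval $[0,c(d))$, possibly empty. Define
$$F(d)(a,b)=\max\{SL(d)(a,b),\,c(d)\}\qquad(a\ne b).$$
This is an ultrametric, and $F$ is label free. By (A1), $h$ is low for $d$ exactly when $\theta(h)$ is low for $\theta d$, provided both DCs lie in $A_k(P)$. So $F$ is monotone equivariant.

Suppose $h>0$ is not a value of $d$. Under small changes of $d$, the relation $Td(h)$ does not change. Neither do the types of those relabellings $d'$ with $Td'(h)=R$, since $\mathcal A$ and $\mathcal B$ are open. Thus $h$ remains low, or remains not low. Applying this to levels just above $c(d)$, and just below it when $c(d)>0$, shows that $c$ is continuous. Hence so is $F$.

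If $u\in A_k(P)$ is an ultrametric, then $Tu(0)$ has at most $k+1$ classes by Lemin's theorem. Since $R$ has $k+2$ mutually unrelated objects, no relabelling of $Tu(0)$ is contained in $R$. So $c(u)=0$ and $F(u)=u$.

*Three inputs.* Shrink $y$ slightly, so that it stays in $\mathcal R_m(G)$ and has no distance equal to 1. By (A1), this preserves (A2). Place the objects of $V_\nu$ in $\mathbb R^m$ at the position that $y$ gives to $\nu$, and place each further object far from all the others. Perturb the points slightly so that their distances are positive and distinct. By (A2) and openness, every relabelling by an automorphism of $R$ has type $\mathcal B$.

Let $h_0<1$ be the largest distance of a pair in $R$, and let $o,o'$ be two of the further objects. Move $o'$ to a generic point of the sphere of radius $h_0$ about $o$. Since $m\ge2$, the resulting DC $y^0$ has just one tie, namely the one at $h_0$. Moving $o'$ slightly farther from $o$ gives a DC $y^+$. Its splitting relations are those of $y^0$ together with $R$, and the level $h_0$ is not low for $y^+$. The same construction applied to $x$ gives a DC $x^+$ of type $\mathcal A$.

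Let $\pi$ be the transitive closure of $R$. It differs from $R_\emptyset$, separates $o$ from $o'$, and is a splitting relation of $F(y^+)$. For $d=y^0$ or $d=x^+$, every level below $d(o,o')$ is low. So $\pi$ is a splitting relation of neither $F(y^0)$ nor $F(x^+)$.

Suppose $F$ were weakly order similar to $F_\gamma$ on $A_m(P)$. Comparing $y^+$ with $y^0$ would give $\gamma(R)=\pi$. Since $R$ is a splitting relation of $x^+$, it would follow that $\pi$ is one of $F(x^+)$, a contradiction. ∎

Our first ambiguous relation confines a point inside or outside a cage. It uses rigid chains of simplices, as in proofs of the Beckman–Quarles theorem [3]. It also introduces a device needed in Section 5: among many copies of a configuration, two must nearly coincide, and this turns inequalities into approximate equalities.

**Lemma 4.4** *For every $m\ge2$ there is an $(m,m)$-ambiguous relation.*

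**Proof:** Let $S=\{z\in\mathbb R^m:10\le|z|\le100\}$. We first build a finite chain of regular unit $m$-simplices, each the reflection of its predecessor in a facet. Its vertex set $X$ will lie within distance 3 of $S$, and every point of $S$ will be within $0.9$ of $X$.

If a target $z$ is more than $0.1$ from the current simplex, it lies beyond some facet hyperplane by at least a positive constant depending only on $m$. Reflection in that facet reduces the squared distance from the centroid to $z$ by at least another such constant. So finitely many reflections bring the simplex within $0.1$ of $z$, and the centroid never recedes from $z$. Now visit a finite sequence of targets in $S$ that is $0.05$-dense in $S$, with consecutive targets at most 1 apart. Start with a simplex containing the first target. The circumradius of a unit simplex is less than $0.71$, and each of its points is within that distance of a vertex. Both properties of $X$ follow.

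Suppose a map $X\to\mathbb R^m$ preserves unit distances and keeps larger distances at least 1. It agrees with an isometry on the first simplex. Each later vertex has two possible images, and one is already occupied by the vertex of which it is the reflection. These two vertices are more than 1 apart, so that image is excluded. Thus the map is the restriction of an isometry.

Choose a vector $v$ that is not orthogonal to any nonzero difference of points of $X$. Let $V=(X\times\{1,\dots,N\})\cup\{*\}$. Place $(a,t)$ at $a+\tau tv$, where $\tau>0$ is small in terms of $N$. Put $*$ at the origin to obtain $x$, and very far away to obtain $y$. Both give the same relation $G$ at level 1, and $*$ is its only isolated element. If $|a-b|\ne1$, then $(a,t)G(b,s)$ exactly when $|a-b|<1$. If $|a-b|=1$ and $\langle a-b,v\rangle>0$, then $(a,t)G(b,s)$ exactly when $t\le s$.

Consider any realization of $G$ in $\mathbb R^m$. The points other than $*$ lie in a ball whose radius does not depend on $N$. Given $\eta>0$, for large $N$ two layers $X\times\{t\}$ and $X\times\{s\}$, with $t<s$, are pointwise within $\eta$. Comparing them shows that the unit distances of $X$ become distances in $[1-\eta,1]$ in layer $t$. Larger distances of $X$ remain above 1. By compactness and the rigidity just proved, for small $\eta$ we may apply an isometry so that each $(a,t)$ is within $0.1$ of $a$. Every $(a,t')$ is then within $1.1$ of $a$, and $*$ lies outside $S$.

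Let $M$ be the greatest distance from $*$ to another point. If $*$ is in the central cavity, then $M<115$. Otherwise $M>195$. Fix in advance $a_0,b_0\in X$ with $148<|a_0-b_0|<152$. The distance $D$ between $(a_0,1)$ and $(b_0,1)$ lies between 145 and 155. So the conditions $M<D$ and $M>D$ partition $\mathcal R_m(G)$ into open sets $\mathcal A$ and $\mathcal B$. They depend only on the order of the distances, which gives (A1). Since $*$ has no other twin, $x$ and $y$ satisfy (A2). ∎

# 5 The Lower Bound

The point in the cage can escape through one extra dimension, so a different obstruction is needed for larger $k$. We shall place the *edges* of a bipartite graph at the vertices of a regular simplex, grouping them either by their left endpoints or by their right endpoints. If disjoint edges must stay at distance 1, passing between these placements takes nearly twice the dimension. We prove this first, and then enforce the constraint approximately by a threshold relation.

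Let $m$ be large, and put
$$\ell=\big\lceil(m/\log m)^{1/3}\big\rceil,\qquad n=\Big\lfloor\frac m{\ell+1000}\Big\rfloor,\qquad q=n\ell,$$
$$r=\lceil3\ell\log q\rceil,\qquad g=\ell\big\lceil\sqrt{rq}/\ell\big\rceil,\qquad k=2q-6g-1,$$
where logarithms are natural. Then $\ell,n\ge2$ and $r\le g\le q$, and
$$m\le k=2m-O\big(m^{2/3}(\log m)^{1/3}\big).\tag{5.1}$$

**Lemma 5.1** *There is a bipartite graph $\Gamma$ with $q$ left and $q$ right vertices such that:*

1. *each side is divided into $n$ blocks of size $\ell$, and the edges between any left block and any right block form a perfect matching;*
2. *any $r$ vertices on one side together have more than $q-r$ neighbors.*

**Proof:** Choose the matchings independently and uniformly, as in the random coverings of [2]. Let $X$ and $Y$ be sets of $r$ left and $r$ right vertices, meeting the blocks in $x_i$ and $y_j$ vertices respectively. The probability that no edge joins them is at most
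$$\prod_{i,j}(1-y_j/\ell)^{x_i}\le e^{-r^2/\ell}\le q^{-3r}.$$
There are at most $q^{2r}$ such pairs. So for some choice of matchings every pair is joined, which gives (2). ∎

Let $E$ be the edge set of $\Gamma$, and let $S(w)$ be the set of $n$ edges at the vertex $w$. Two edges are *remote* if no block contains an endpoint of each. Remote edges are disjoint. Edges at two distinct vertices of the same block are also disjoint, by (1). Finally, an edge outside $S(w)$ meets at most one edge of $S(w)$.

**Definition 5.2** A *frame* is a map $f:E\to\mathbb R^k$ under which all distances are at most 1 and disjoint edges are at distance exactly 1. We use the same word for the induced DC. A vertex $w$ is *free* if the points $f(e)$, $e\in S(w)$, are distinct and affinely independent. A frame is *left* if fewer than $g$ left vertices are free, and *right* if fewer than $g$ right vertices are free.

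**Lemma 5.3** *Let $f,f'$ be frames with $|f(e)-f'(e')|=1$ for all remote $e,e'$. Then $f$ is right or $f'$ is left.*

**Proof:** Suppose not. Then $f$ has at least $g$ free right vertices. By averaging, some union $J$ of $g/\ell$ right blocks contains at least $g^2/q\ge r$ of them. Similarly, some union $I$ of $g/\ell$ left blocks contains $r$ left vertices that are free for $f'$.

Fix $r$ vertices of $J$ that are free for $f$, and call them centers. At least $q-r-g$ left vertices outside $I$ are adjacent to a center. For each of these vertices choose one edge to a center. The chosen edges form a set $E_1$ consisting of at most $r$ vertex-disjoint stars. A star with $s$ edges has an $f$-image of affine dimension $s-1$, because its center is free. By Lemma 2.3, different stars have orthogonal direction spaces. So the direction space of $f(E_1)$ has dimension at least $q-g-2r$.

In the same way we find a set $E_2$ of edges, with left endpoints in $I$ and right endpoints outside $J$, such that $f'(E_2)$ has a direction space of dimension at least $q-g-2r$. Every edge of $E_1$ is remote from every edge of $E_2$, so these two spaces are orthogonal. Hence $k\ge2(q-g-2r)\ge2q-6g$, a contradiction. ∎

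Call two DCs $d,d'$ *compatible* if there are no pairs $\alpha,\beta$ with $d(\alpha)<d(\beta)$ and $d'(\alpha)>d'(\beta)$. Compatibility is a closed relation, and it is implied by weak order equivalence.

**Lemma 5.4** *No left frame is compatible with a right frame.*

**Proof:** Call distinct edges *partners* in a frame if their distance is less than 1. We first show that if $w$ is not free, then some edge of $S(w)$ has a partner and has all its partners in $S(w)$.

Take coefficients $\lambda_e$, for $e\in S(w)$, not all zero, with $\sum\lambda_e=0$ and $\sum\lambda_ef(e)=0$. The function
$$\psi(z)=\sum_{e\in S(w)}\lambda_e\big(1-|f(e)-z|^2\big)$$
is constant. It vanishes at the image of any edge at another vertex of the block of $w$, so it vanishes identically. Fix $e$ with $\lambda_e\ne0$. The equation $\psi(f(e))=0$ shows that $e$ has a partner. A partner $e'\notin S(w)$ would meet $e$ and no other edge of $S(w)$. The sum $\psi(f(e'))$ would then have exactly one nonzero term, which is impossible.

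Now let a left frame $d$ be compatible with a right frame $d'$. Their sets of partner pairs must be nested. By the symmetry between the two sides, assume that all $d'$-partners are $d$-partners. Choose an edge $e_w$ as above for each left vertex $w$ that is not free for $d$, and for each right vertex $w$ that is not free for $d'$. In both cases, all $d'$-partners of $e_w$ lie in $S(w)$.

Two different sets $S(w)$ share at most one edge. Since an edge chosen for a right vertex has a $d'$-partner, it cannot also be chosen for a left vertex. The chosen edges are therefore distinct. No two of them are $d'$-partners, since both would lie in $S(w)\cap S(w')$. We obtain more than $2(q-g)>k+1$ points of $\mathbb R^k$ at mutual distance 1, a contradiction. ∎

Taking $f'=f$ in Lemma 5.3 and $d'=d$ in Lemma 5.4, we see that every frame is left or right, and not both. Applying Lemma 5.3 in both orders now shows that two frames satisfying its hypothesis are of the same kind.

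We need an approximate form of these facts. Let $K$ be the compact set of DCs in $A_k(E)$ whose values are at most 1.

**Lemma 5.5** *There are disjoint relatively open sets $O_L,O_R\subseteq K$, containing the left and the right frames respectively, and a number $\eta>0$, with the following properties.*

1. *No member of $O_L$ is compatible with a member of $O_R$.*
2. *Let $f,f':E\to\mathbb R^k$ induce DCs in $K$. Suppose that each keeps disjoint edges at distance at least $1-\eta$, and that $1-\eta\le|f(e)-f'(e')|\le1$ for all remote $e,e'$. Then the two DCs both lie in $O_L$ or both lie in $O_R$.*

**Proof:** Freeness is an open condition on the distances, so the left frames and the right frames form compact sets. Since compatibility is closed, Lemma 5.4 shows that sufficiently small neighborhoods of these sets satisfy (1). In particular, they are disjoint.

Suppose (2) fails along a sequence $\eta\to0$. After translating and passing to a subsequence, the offending pairs converge to a pair of frames satisfying the hypothesis of Lemma 5.3. These frames are of the same kind. So the approximating DCs eventually lie together in $O_L$ or together in $O_R$, a contradiction. ∎

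Partition a ball of radius 2 in $\mathbb R^k$ into finitely many cells of diameter at most $\eta$. Let $M$ be the number of maps from $E$ to the set of cells, and fix $N>40M$.

**Definition 5.6** Let $V=E\times\{1,\dots,N\}^2$. We call $E\times\{t\}$ the *layer* $t$. Define $G\in\Sigma(V)$ by relating $(e,t)$ to $(e',t')$ exactly when at least one of the following holds:

**(G1)** $e$ and $e'$ have a common endpoint.

**(G2)** $t=t'$.

**(G3)** $e$ and $e'$ are remote, and $t_1=t_1'$ or $t_2=t_2'$.

**Lemma 5.7** *For each $d\in\mathcal R_k(G)$, either more than half of the layers induce DCs in $O_L$, or more than half induce DCs in $O_R$.*

**Proof:** Realize $d$ by maps $f_t:E\to\mathbb R^k$, one for each layer. By (G2), each induces a DC in $K$. By (G1) and (G2), all the points lie in a ball of radius 2. Color each layer by recording the cell that contains each $f_t(e)$. There are at most $M$ colors.

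Call a layer *good* if its color class contains three layers, no two of which agree in a coordinate. Any other color class is covered by two rows and two columns of the $N\times N$ array. So at most $4NM<N^2/10$ layers are not good.

Let $t$ be good, and let $t'$ be arbitrary. Some layer $s$ with the color of $t$ differs from $t'$ in both coordinates. For disjoint $e,e'$, the elements $(e,s)$ and $(e',t')$ are unrelated. Hence
$$|f_t(e)-f_{t'}(e')|\ge|f_s(e)-f_{t'}(e')|-\eta>1-\eta.$$
By (G3), Lemma 5.5(2) therefore applies to any two good layers that agree in a coordinate, including a good layer paired with itself. Thus each good layer lies in $O_L$ or $O_R$, and good layers in a common row or column lie in the same one.

Let $a$ and $b$ be the proportions of rows and of columns that contain a good layer in $O_L$. The good layers in $O_L$ lie in a rectangle of relative size $ab$. Those in $O_R$ lie in the opposite rectangle, of relative size $(1-a)(1-b)$. The other two rectangles contain no good layers, so $a(1-b)+b(1-a)<1/10$. It follows that
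$$ab\cdot(1-a)(1-b)=a(1-b)\cdot b(1-a)<(1/20)^2.$$
So the good layers of one kind make up less than $1/20$ of all layers, and those of the other kind make up more than $17/20$. ∎

It remains to realize $G$ in both ways, using few more than $q$ dimensions. This is the purpose of the blocks: each block will cost only a constant number of extra coordinates.

**Lemma 5.8** *There are $x,y\in\mathcal R_m(G)$ such that every layer of $x$ lies in $O_L$ and every layer of $y$ lies in $O_R$.*

**Proof:** By symmetry it suffices to construct $x$. Number the vertices on each side by $1,\dots,q$, and the blocks by $1,\dots,n$. For $(e,t)\in V$, let $u$ and $v$ be the left and right endpoints of $e$, lying in blocks $i$ and $j$. Put $\xi=(v,j,t_1,t_2)$, and use primes for a second element of $V$. Define
$$\Pi(\xi,\xi')=(v-v')^2\,|t-t'|^2\Big(\tfrac12-(j-j')^2+n^2(t_1-t_1')^2(t_2-t_2')^2\Big)-\tfrac14.$$
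The factor in large parentheses is at most $-1/2$ if $j\ne j'$ and $t,t'$ agree in a coordinate. Otherwise it is at least $1/2$. Hence, when $i\ne i'$, the number $\Pi(\xi,\xi')$ is negative for related elements and positive for unrelated ones.

The polynomial $\Pi$ is symmetric and has degree at most 8 in $\xi$. There are 495 monomials of degree at most 8 in four variables. Diagonalizing the symmetric matrix of coefficients gives maps $\alpha,\beta:\mathbb R^4\to\mathbb R^{495}$ with
$$\Pi(\xi,\xi')=\langle\alpha(\xi),\alpha(\xi')\rangle-\langle\beta(\xi),\beta(\xi')\rangle.$$

Let $\mathbf a_u$ and $\mathbf b_i$ be the standard basis vectors of $\mathbb R^q$ and $\mathbb R^n$. Let $\mathbf 1_i$ be the sum of the $\mathbf a_u$ over block $i$. Put $\mathbf s_i=\sqrt n\,\mathbf b_i-n^{-1/2}\sum_{i'}\mathbf b_{i'}$, so that $\langle\mathbf s_i,\mathbf s_{i'}\rangle=-1$ for $i\ne i'$. For small $\tau>0$ define
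$$Z(e,t)=\Big(\mathbf a_u+\tau^2\big(\tfrac14-|t|^2\big)\mathbf 1_i,\ \ \sqrt2\,\tau\,\mathbf b_i\otimes t,\ \ \tau^2\,\mathbf s_i\otimes\alpha(\xi),\ \ \tau^2\beta(\xi)\Big).$$
The number of coordinates is $q+2n+495n+495\le q+1000n\le m$. Direct expansion gives
$$\langle Z(e,t),Z(e',t')\rangle=
\begin{cases}
1+O(\tau^2)&\text{if }u=u',\\
\tau^2\big(\tfrac12-|t-t'|^2\big)+O(\tau^4)&\text{if }i=i',\ u\ne u',\\
-\tau^4\,\Pi(\xi,\xi')&\text{if }i\ne i'.
\end{cases}$$
In the first case the elements are related. In the second, $e$ and $e'$ are disjoint and not remote, so the elements are related exactly when $t=t'$. Thus for small $\tau$, in all three cases, the inner product is positive for related elements and negative for unrelated ones.

Rescale each vector to length $1/\sqrt2$. Two such vectors are at distance at most 1 exactly when their inner product is nonnegative, so we obtain $x\in\mathcal R_m(G)$. As $\tau\to0$, the DC of each layer tends to the DC that is 0 on edges with the same left endpoint and 1 otherwise. This is a frame with no free left vertex. For small $\tau$, every layer therefore lies in $O_L$. ∎

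**Theorem 5.9** *There is an absolute constant $C$ with the following property. If $m\ge2$ and*
$$m\le k\le\max\{m,\ 2m-Cm^{2/3}(\log m)^{1/3}\},$$
*then for all sufficiently large $p$ there is an $m$-exceptional method on $A_k(P)$.*

**Proof:** First let $m$ be large, with $k$ as in (5.1). Let $\mathcal A$ consist of the members of $\mathcal R_k(G)$ with more than half of their layers in $O_L$, and define $\mathcal B$ similarly using $O_R$. These sets are relatively open and disjoint, and by Lemma 5.7 they cover $\mathcal R_k(G)$.

If $d\in\mathcal A$ and $d'\in\mathcal B$, then some layer lies in $O_L$ for $d$ and in $O_R$ for $d'$. By Lemma 5.5(1), $d$ and $d'$ are not weakly order equivalent. This is (A1).

For (A2) it suffices, by Lemma 5.8, to show that distinct elements $(e,t)$ and $(e',t')$ are never twins. If $e=e'$, choose an edge $e''$ at another vertex of the left block of $e$. Then $(e'',t)$ is related to $(e,t)$ but not to $(e',t')$. If $e\ne e'$, let $w$ be an endpoint of $e$ that is not on $e'$, and choose $e''\in S(w)$ disjoint from $e'$. For $s$ differing from $t'$ in both coordinates, $(e'',s)$ is again related to $(e,t)$ but not to $(e',t')$.

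Thus $G$ is $(m,k)$-ambiguous, and Theorem 4.3 applies. Restricting the resulting method covers all smaller $k\ge m$. For the finitely many remaining $m$, enlarge $C$ so that only $k=m$ is at issue, and use Lemma 4.4 with Theorem 4.3. ∎

Theorems 3.3 and 5.9 together give (1.1).

**Remark 5.10** For $m$ and $k$ as in Theorem 5.9, the configurations $x$ and $y$ lie in $\mathbb R^m$ and have the same threshold graph. No motion in $\mathbb R^k$ joins them while preserving that graph, since $\mathcal A$ and $\mathcal B$ are open and disjoint.

**Remark 5.11** On $C(P)$, single-linkage clustering is the only continuous, monotone equivariant, idempotent method with image $U(P)$ ([9], Theorem 3.8 and Remark 4.4). Extend an $m$-exceptional method by the identity to $A_k(P)\cup U(P)$. The extension is continuous, because both sets are closed. It is monotone equivariant, because $\theta d$ is an ultrametric exactly when $d$ is. It is also idempotent with image $U(P)$. So for $k$ and $p$ as in Theorem 5.9, this characterization fails on the smaller domain.

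# 6 Conclusion

The passage from continuity and monotone equivariance to flatness depends on the inputs that a method must accept. To guarantee flatness on $m$-dimensional data for every number of objects, it is enough to impose these conditions in dimension $2m$, and dimension $(2-o(1))m$ is necessary. The lower bound persists for label free methods that fix ultrametrics, and when the conclusion is weakened to weak order similarity with a flat method.

We have not decided whether $\kappa(m)=2m$. Our examples also use very many objects and are not proposed for practical use. It would be interesting to know how few objects suffice.

# References

[1] R. Alexander, *Lipschitzian mappings and total mean curvature of polyhedral surfaces I*, Trans. Amer. Math. Soc. **288** (1985), 661-678.

[2] A. Amit and N. Linial, *Random graph coverings I: General theory and graph connectivity*, Combinatorica **22** (2002), 1-18.

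[3] F. S. Beckman and D. A. Quarles, Jr., *On isometries of Euclidean spaces*, Proc. Amer. Math. Soc. **4** (1953), 810-815.

[4] M. Belk and R. Connelly, *Making contractions continuous: a problem related to the Kneser-Poulsen conjecture*, preprint, 2007.

[5] M. Belotti, A. Lerario and A. Newman, *Graph invariants from the topology of rigid isotopy classes*, arXiv:2008.03984.

[6] K. Bezdek and R. Connelly, *Pushing disks apart: the Kneser-Poulsen conjecture in the plane*, J. Reine Angew. Math. **553** (2002), 221-236.

[7] H. Cheng, S. P. Tan and Y. Zheng, *On continuous expansions of configurations of points in Euclidean space*, arXiv:1107.0140.

[8] M. F. Janowitz, *Continuous L-cluster methods*, Discrete Applied Mathematics **3** (1981), 107-112.

[9] M. F. Janowitz, *The controversy about continuity in clustering algorithms*, DIMACS Technical Report 2002-04, 2002.

[10] N. Jardine and R. Sibson, *Mathematical Taxonomy*, Wiley, New York, 1971.

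[11] A. J. Lemin, *Isometric embedding of isosceles (non-Archimedean) spaces in Euclidean spaces*, Soviet Math. Dokl. **32** (1985), 740-744.
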